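# On the answers that correctness forces in non-diverging SLDNF- and SLS-trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a language with spare symbols, a normal program that is correct w.r.t. an approximate specification is known to be semi-complete: its non-diverging main trees compute all required answers. This paper strengthens that theorem and proves a converse. Over any alphabet, such a tree computes an instance of its query as soon as each positive atom has one required generic instance and each negated atom has one forbidden ground instance. We then characterize, up to subsumption and relative to a finite signature, all possible sets of answers of non-diverging trees of correct programs. Under Kunen semantics the characterization concerns finite programs and finite sets of queries. Under the well-founded semantics it concerns possibly infinite programs and arbitrary sets of queries. The programs built for the converse use auxiliary predicates, a suitable selection rule, and sound negation of non-ground atoms.

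---

Drabent (2025) showed that semi-completeness of a normal program follows from its correctness, provided the language has enough unused symbols. He proved this for Kunen semantics (KS) and for the well-founded semantics (WFS), building on the work of Drabent and Miłkowska (2005). Here we ask how much more follows from correctness and non-divergence.

Our first result (Theorems 11 and 20(a)) makes no assumption on the alphabet. In place of a requirement on all ground instances of an answer, it uses one suitable witness for each literal. It also applies to diverging trees. Our second result (Theorems 13 and 20(b)) says that the answers of non-diverging trees are described by a *table*, a notion that refers to the specification and to no program. Conversely, we construct correct programs from tables (Theorems 16 and 21). So, within the scope stated in the abstract, nothing further about these answers follows from correctness and non-divergence.

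We start with an informal look at programs without negation. After the preliminaries we introduce the new notions concerning specifications. Each semantics then receives one section on the consequences of correctness and one on constructing programs. The lemmas are proved in the supplementary material.

## 1 The case of definite clause programs

A specification gives a set $Snf$ of ground atoms that must not fail, and a set $St$ of ground atoms that may succeed. Semi-completeness (Drabent 2016a) means that a finite SLD-tree for $Q$ subsumes, by its answers, each ground instance of $Q$ whose atoms are in $Snf$. This leaves out two phenomena.

**Non-ground answers.** To pass from ground to non-ground answers, one replaces variables by terms that the program cannot inspect (Maher 1988). Drabent (2016b) determined how many spare symbols this takes, when only the set of symbols of the program is known. We reuse this idea, but relative to argument positions. For a program that never examines list elements, a numeral placed in a list serves as well as a new constant.

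**Limits.** A finite tree examines terms only to a bounded depth. So it can be forced to produce answers that nobody asked for.

**Example 1.** Let $Snf=\{\,p(s^{2i}(0)),\ q(s^{2i+1}(0))\mid i\ge0\,\}$ and $Q=p(X),q(X)$. No instance of $Q$ is required, so semi-completeness permits $Q$ to fail. Yet each finite tree for $Q$, for any correct program, has an answer of the form $p(s^m(X)),q(s^m(X))$. Example 14 proves this, also for programs with negation.

Gori and Levi (1999) study finite failure of conjunctions for a given definite program. For normal programs, De Giacomo (1992) and Drabent (1996) compare the results of a computation with the consequences of the completion of the program. Our question differs, since we fix the specification and let the program vary.

## 2 Preliminaries

**Basic notions.** For standard notions see Apt and Bol (1994). The alphabet is arbitrary, except that it has a constant. $\mathcal{HB}$ is the Herbrand base. Programs are normal, and they are finite unless stated otherwise. For a query $Q$, the sets $pos(Q)$ and $neg(Q)$ consist of the atoms of its positive and of its negative literals. By ${\downarrow}X$ we denote the set of all instances, ground or not, of an expression $X$ or of the members of a set $X$.

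The *depth* of a variable is 0, that of a constant is 1, and that of $f(t_1,\dots,t_n)$ exceeds by 1 the maximal depth of the $t_i$. The depth of an atom is the maximal depth of its arguments (0 if there are none).

**Sorts.** A *signature* consists of finitely many sorts, finitely many declarations $f:\tau_1\cdots\tau_n\to\tau$ (at most one for each $f$ and $\tau$), and a tuple of argument sorts for each predicate. An expression is *well-sorted* if it obeys the declarations under some assignment of sorts to its variables. A program is well-sorted if its clauses are. A well-sorted atom is called a **pattern**. A non-variable term is *foreign* to $\tau$ if its main symbol has no declaration with result $\tau$.

We fix a signature. It only describes programs; specifications, substitutions and semantics remain unsorted. Every finite program, together with finitely many queries, is well-sorted in its *plain* signature, which has one sort and declares just the symbols that occur.

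A well-sorted tuple of atoms stays well-sorted under an mgu of equations between its members, because the unification algorithm meets only equations between terms of equal sorts. Hence resolution with a well-sorted program and query yields well-sorted nodes and answers. Also, a nonempty intersection of finitely many sets ${\downarrow}H_i$, for patterns $H_i$, equals ${\downarrow}H$ for a pattern $H$.

**The two semantics.** KS is given by the 3-valued consequences $\models_3$ of the completion $comp(P)$ (Kunen 1987). The completion includes Clark's equality theory for the whole alphabet. WFS is given by the well-founded model $WF(P)$ (Van Gelder et al. 1991). A non-ground formula is called true, or false, in $WF(P)$ if all its ground instances are. We use three standard facts.

- **(F1)** If finitely many equations hold under a valuation $v$ in a model of the equality theory, then they have an mgu $\mu$ such that $X$ and $X\mu$ have the same value under $v$, for each variable $X$ (Clark 1978).
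- **(F2)** In $WF(P)$, a ground atom has the value of the disjunction of the bodies of its ground clause instances. So, for finite $P$, $WF(P)$ is a 3-valued model of $comp(P)$.
- **(F3)** Let $I\subseteq\mathcal{HB}$. Suppose each ground clause instance with its head in $I$ has a positive body atom in $I$ or a body literal false in $WF(P)$. Then the atoms of $I$ are false in $WF(P)$.

**Main trees.** We adopt the description of SLDNF- and SLS-resolution by Drabent (2025). A *main tree* for $Q$ has root $Q$, and a literal is selected in each nonempty node. If the literal is positive, the children are as in an SLD-tree, and a node without children is a *failed* leaf. If it is $\neg B$, one of the following holds.

1. The node is a *floundered* leaf.
2. $B$ succeeds with a most general answer (a variant of $B$), and the node is a failed leaf.
3. $B$ fails, and the only child is the node with $\neg B$ deleted.

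For a node $N$, let $Q_N$ be $Q$ with the mgu's of the path to $N$ applied. If $N$ is empty, the branch is *successful* and $Q$ *succeeds* with the *answer* $Q_N$. A path from the root is **above** a query $R$ if $R\in{\downarrow}Q_N$ for all its nodes $N$. A query *fails* if it has a main tree all of whose leaves are failed. A main tree is *non-diverging* if it has no floundered leaf. For SLDNF-resolution, the last two definitions also demand a finite tree.

Resolution is sound. An answer, and the negation of a failed query, are consequences of $comp(P)$ in the SLDNF case, and are true in $WF(P)$ in both cases.

Variants of resolution differ in which literals flounder. Sections 4 and 6 apply to all of them. Sections 5 and 7 use the *liberal* variant, in which $\neg B$ flounders only if $B$ neither fails nor succeeds with a most general answer.

## 3 Specifications, generic instances and tables

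A *specification* is a pair $(Snf,St)$ of subsets of $\mathcal{HB}$. We fix one, and do not assume $Snf\subseteq St$. A ground query $R$ is

- *required* if $pos(R)\subseteq Snf$ and $neg(R)\cap St=\emptyset$,
- *allowed* if $pos(R)\subseteq St$ and $neg(R)\cap Snf=\emptyset$.

An arbitrary query is required (allowed) if all its ground instances are. In these terms, Drabent's definition and theorem read as follows.

**Definition 2.** $P$ is **correct under KS** if, for each query $Q$, $comp(P)\models_3Q$ implies that $Q$ is allowed, and $comp(P)\models_3\neg Q$ implies that no ground instance of $Q$ is required. $P$ is **correct under WFS** if the ground atoms true in $WF(P)$ are in $St$, and no atom of $Snf$ is false in $WF(P)$.

**Theorem 3** (Drabent 2025, Theorems 14 and 22). *Let the alphabet have infinitely many constants, or a non-constant symbol occurring in neither $P$ nor the considered queries. Let $P$ be correct under KS (WFS), and let $T$ be a non-diverging main SLDNF-tree (SLS-tree) for $Q$. Then (i) each required instance of $Q$ is an instance of an answer of $T$, and (ii) if no ground instance of $Q$ is allowed, then $T$ fails.*

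Part (ii) is immediate, since all answers are allowed. To improve on the theorem, we describe which atoms a well-sorted program cannot tell apart.

**Definition 4.** For $k\in\mathbb N\cup\{\infty\}$, write $A\approx_kB$ if the atoms $A$ and $B$ are instances of the same patterns of depth at most $k$. Let
$$Snf^k=\{\,A\mid A\approx_kG\text{ for some }G\in Snf\,\}.$$
A **generic instance** of $A$ is a ground instance $G$ of $A$ with $G\approx_\infty A$.

A query $R$ is **generically required** if each atom of $pos(R)$ has a generic instance in $Snf$, and each atom of $neg(R)$ has a ground instance outside $St$.

The instances chosen for different literals need not agree on common variables. The relations $\approx_k$ are a form of depth-$k$ abstraction (Sato and Tamaki 1984) that also records equalities between subterms.

**Lemma 5.** *(a) If infinitely many ground terms are foreign to all sorts, then each atom has a generic instance.*

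*(b) Let $A$ be a pattern, and let $\rho$ map its variables of each sort $\tau$ to distinct ground terms foreign to $\tau$. Then $A\rho$ is a generic instance of $A$.*

**Lemma 6.** *Each $\approx_k$-class has the form ${\downarrow}H\setminus{\downarrow}\mathcal X$, where $H$ is a pattern and $\mathcal X\subseteq{\downarrow}H$ is a finite set of patterns. For finite $k$ there are finitely many classes for each predicate. If $A$ has depth $d$, then its $\approx_\infty$-class is its $\approx_{d+1}$-class. If moreover $A$ is a pattern, one can take $H=A$ for this class.*

**Definition 7.** Let $\mathcal S,\mathcal F$ be sets of patterns. A query $R$ is **accepted** by $(\mathcal S,\mathcal F)$ if $pos(R)\subseteq{\downarrow}\mathcal S$ and $neg(R)\subseteq{\downarrow}\mathcal F$. The pair is a **$k$-table** for a set $\mathcal Q$ of queries if:

- **(T1)** the ground atoms of ${\downarrow}\mathcal S$ are in $St$, and ${\downarrow}\mathcal F$ is disjoint from $Snf$ and from ${\downarrow}\mathcal S$;
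- **(T2)** each $R\in{\downarrow}\mathcal Q$ with $pos(R)\subseteq Snf^k\cup{\downarrow}\mathcal S$ and $neg(R)\cap{\downarrow}\mathcal S=\emptyset$ is accepted.

The table is **finite** if $k$, $\mathcal S$ and $\mathcal F$ are finite. A main tree for $Q$ **realizes** the table if the instances of its answers are exactly the accepted instances of $Q$.

Informally, $\mathcal S$ lists atoms that succeed and $\mathcal F$ lists atoms that fail. By (T2), a query that we have no means of rejecting has to be accepted. As $Snf^k$ decreases with $k$, a $k$-table is also an $l$-table for each $l\ge k$.

## 4 Consequences of correctness, Kunen semantics

### 4.1 Following an instance through a main tree

This subsection serves both semantics, so here $P$ may be infinite and main trees are of either kind. Let $Z$ be a set of atoms closed under instantiation. For a set $I$ of atoms, let
$$\Psi(I)=\{\,A\mid A\leftarrow\vec L\text{ is an instance of a clause of }P,\ \ pos(\vec L)\subseteq I,\ \ neg(\vec L)\cap Z=\emptyset\,\}.$$
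This is a non-ground version of the consequence operator of the reduct of Gelfond and Lifschitz (1988). We iterate it in both directions, as Apt and van Emden (1982) do. Let $D_0$ be the set of all atoms, and let
$$D_{n+1}=\Psi(D_n),\qquad E=\bigcup_n\Psi^n(\emptyset).$$
Then $\Psi(E)=E\subseteq D_{n+1}\subseteq D_n$. The first lemma adapts the completeness argument of Stärk (1990).

**Lemma 8.** *Let $T$ be a main tree for $Q$, such that $B\in Z$ whenever $\neg B$ is selected in a failed leaf. Let $R\in{\downarrow}Q$ and $neg(R)\cap Z=\emptyset$.*

*(a) If $pos(R)\subseteq D_n$, then $T$ has a path above $R$ that has $n$ edges or ends in an empty or floundered leaf.*

*(b) If $pos(R)\subseteq E$, then $T$ has a path above $R$ that ends in an empty or floundered leaf.*

**Lemma 9.** *Let the atoms of $Z$ be true in $WF(P)$.*

*(a) Each ground atom that is not false in $WF(P)$ is in $E$.*

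*(b) If $R$ is an answer of a main tree for $P$, then ${\downarrow}pos(R)\subseteq E$.*

*(c) If $P$ is finite and correct under KS, and $comp(P)\models_3B$ for all $B\in Z$, then $Snf\subseteq D_n$ for all $n$.*

**Lemma 10.** *Let $P$ be well-sorted, and let $I$ be $E$ or some $D_n$.*

*(a) If a generic instance of $A$ is in $I$, then $A\in I$.*

*(b) If $Z={\downarrow}\mathcal S$ for a set $\mathcal S$ of patterns, then $I$ is a union of $\approx_\infty$-classes. If also $P$ and $\mathcal S$ are finite, then each $D_n$ is a union of $\approx_k$-classes for some finite $k$.*

### 4.2 Semi-completeness

**Theorem 11** (Semi-completeness, Kunen semantics). *Let $P$ be well-sorted and correct under KS. Let $T$ be any main SLDNF-tree for any query $Q$, and let $R\in{\downarrow}Q$ be generically required.*

*(a) $T$ has a branch above $R$ that is successful, floundered or infinite. In particular, if $T$ is non-diverging, then $R$ is an instance of an answer of $T$.*

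*(b) If no atom of $Snf$ is false in $WF(P)$, the branch can be chosen finite. This is the case if each atom of $Snf$ has a non-diverging main SLDNF-tree.*

*Proof.* Let $Z=\{B\mid comp(P)\models_3B\}$. By soundness and (F2), $Z$ satisfies the assumptions of Lemmas 8 and 9. By correctness the ground atoms of $Z$ are in $St$, so $neg(R)\cap Z=\emptyset$.

(a) By Lemmas 9(c) and 10(a), $pos(R)\subseteq D_n$ for all $n$. Suppose no path above $R$ ends in an empty or floundered leaf. Then Lemma 8(a) gives arbitrarily long paths above $R$. These form a finitely branching tree, which has an infinite branch by König's lemma.

(b) By Lemmas 9(a) and 10(a), $pos(R)\subseteq E$, so Lemma 8(b) applies. Finally, a non-diverging tree for $G\in Snf$ cannot fail, by correctness. So it succeeds, and $G$ is true in $WF(P)$. ∎

Theorem 3(i) for KS is a special case. Under its assumption on the alphabet, Lemma 5(a) applies to the plain signature of $P$, so each required query is generically required.

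**Example 12.** Let the only function symbols be $0$, $s$, $[\,]$ and $[\cdot|\cdot]$. Declare sorts of numerals and of lists in the usual way, with list elements of a third sort that has no declarations. Let $Snf$ consist of the atoms $len(l,s^n(0))$ where $l$ is a list of $n$ numerals.

The usual program for $len$ leaves no spare symbol, and $R=len([X,Y],s(s(0)))$ is not required. So Theorem 3 is inapplicable for two reasons. But $len([0,s(0)],s(s(0)))$ is a generic instance of $R$, by Lemma 5(b). Hence, for each well-sorted correct program, each non-diverging tree for $len(L,s(s(0)))$ has an answer more general than $R$.

For a case with negation, let $Snf=\{p(a),q(b)\}$ and $St=\mathcal{HB}\setminus\{r(c)\}$, where $a,b$ are distinct undeclared constants. The query $p(X),q(X),\neg r(X)$ has no required instance at all. It is generically required, so each such tree for it has a most general answer.

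By part (b), non-divergence for the ground atoms of $Snf$ suffices for every non-floundering tree, even an infinite one, to compute all generically required answers.

Nothing similar holds for failure. The program $p(s(X))\leftarrow p(X)$ is correct w.r.t. $(\emptyset,\emptyset)$ and terminates on ground queries. By compactness, some model of the equality theory has a chain $a_0=s(a_1),\ a_1=s(a_2),\dots$ Making $p$ true exactly on the starting points of such chains shows that $comp(P)\not\models_3\neg p(X)$. So the remark of Drabent (2025, Section 5), that non-divergence on ground queries yields completeness, does not cover required failures of non-ground queries.

### 4.3 The answers of non-diverging trees

**Theorem 13** (Tables, Kunen semantics). *Let $P$ be well-sorted and correct under KS. Let $\mathcal Q$ be a finite set of well-sorted queries, and let $T_Q$ be a non-diverging main SLDNF-tree for each $Q\in\mathcal Q$. Then some finite table for $\mathcal Q$ is realized by all the trees $T_Q$.*

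*Proof.* Let $\mathcal S$ consist of the positive atoms of the answers of these trees, and of the atoms $B$ such that $\neg B$ is selected in one of their failed leaves. Let $\mathcal F$ consist of the negated atoms of the answers. Both are finite sets of patterns.

By soundness, $comp(P)\models_3A$ for $A\in\mathcal S$, and $comp(P)\models_3\neg B$ for $B\in\mathcal F$. So (T1) follows from correctness and (F2).

Put $Z={\downarrow}\mathcal S$, and let $n$ exceed the heights of the trees. Up to renaming, each member of $\mathcal S$ is a positive atom of an answer of some main tree. So ${\downarrow}\mathcal S\subseteq E\subseteq D_n$ by Lemma 9(b). By Lemma 9(c), $Snf\subseteq D_n$. With the finite $k$ given by Lemma 10(b), we obtain
$$Snf^k\cup{\downarrow}\mathcal S\subseteq D_n .$$

Let $R\in{\downarrow}Q$, where $Q\in\mathcal Q$. If $R$ satisfies the premise of (T2), then Lemma 8(a) applies. The path it gives neither flounders nor has $n$ edges, so $R$ is an instance of an answer of $T_Q$. An instance of an answer is accepted, by the choice of $\mathcal S$ and $\mathcal F$. An accepted $R$ satisfies the premise of (T2), by (T1). Thus the three properties are equivalent. This proves (T2), and that $T_Q$ realizes the table. ∎

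**Example 14.** Return to Example 1. Consider any correct program with a non-diverging tree for $Q$, and its plain signature with $0$ and $s$ added. Let $k$ come from Theorem 13. For $i\ge k$ we have $p(s^i(0))\approx_kp(s^{i+1}(0))$, and likewise for $q$. So both atoms of $Q\{X/s^i(0)\}$ are in $Snf^k$, and this query is accepted. One of the finitely many answers subsumes two of these queries, so it has the form $p(s^m(X)),q(s^m(X))$. It follows that for $St=Snf$ every correct program diverges on $Q$, under every selection rule.

Theorem 13 also strengthens Theorem 3(ii). Let $Snf=\{p(a),q(a)\}$ with $a$ undeclared, let $St=\mathcal{HB}$, and let $Q=p(X),\neg q(X)$. Then $p(X)\in Snf^k$. If $q(X)\notin{\downarrow}\mathcal S$, then (T2) gives $q(X)\in{\downarrow}\mathcal F$, contrary to (T1). Hence $q(X)\in{\downarrow}\mathcal S$, and no instance of $Q$ is accepted. So for a well-sorted correct program each non-diverging tree for $Q$ fails, although $Q\{X/t\}$ is allowed for every ground $t\ne a$.

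## 5 Construction of programs, Kunen semantics

Here and in Section 7 we use liberal resolution. We assume that the specification and the queries of $\mathcal Q$ concern a finite set $\Pi$ of predicates. The other predicates are *auxiliary*: their ground atoms lie in $St\setminus Snf$, and infinitely many are available for each tuple of sorts. Patterns with auxiliary predicates can be deleted from a table without effect, so we assume there are none.

A correct program always exists, namely
$$P_u=\{\,p(\vec X)\leftarrow\neg p(\vec X)\mid p\in\Pi\,\}.$$
Indeed, each model of $comp(P_u)$ makes the $\Pi$-atoms undefined and the other atoms false. So a true query consists of negated auxiliary atoms and is allowed. A false query contains a positive auxiliary atom and has no required instance.

Let $(\mathcal S,\mathcal F)$ be a $k$-table for $\mathcal Q$. Increasing $k$, we may assume that the patterns of the table have depth at most $k$; a finite table remains finite. Then ${\downarrow}\mathcal S$ and ${\downarrow}\mathcal F$ are unions of $\approx_k$-classes, and so is
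$$U=Snf^k\setminus{\downarrow}\mathcal S .$$
By (T1), $U\cap{\downarrow}\mathcal F=\emptyset$. Given a finite well-sorted program $P_0$, the **guarded program** consists of

- **(A)** the members of $\mathcal S$, as facts;
- **(B)** for each class $C={\downarrow}p(\vec t\,)\setminus{\downarrow}\mathcal X$ contained in $U$ (Lemma 6), the *guard*
$$p(\vec t\,)\leftarrow\neg x_C(\vec t\,),\ p^\circ(\vec t\,)$$
and the facts $x_C(\vec u)$ for $p(\vec u)\in\mathcal X$;
- **(C)** the program $P_0$, with each $p\in\Pi$ renamed to $p^\circ$.

Here $x_C$ and $p^\circ$ are new auxiliary predicates with the sorts of $p$. The guarded program is well-sorted, and it is finite if the table is.

**Lemma 15.** *For the guarded program, each $Q\in\mathcal Q$ has a non-diverging main SLS-tree that realizes the table. If the table is finite, the same holds for SLDNF-trees.*

**Theorem 16** (Construction, Kunen semantics). *Let a finite table for $\mathcal Q$ be given, and let $P_0$ be finite, well-sorted and correct under KS. Then the guarded program $P$ is correct under KS, and each $Q\in\mathcal Q$ has a non-diverging main SLDNF-tree realizing the table. Each ground $\Pi$-atom with a non-diverging main tree for $P_0$ also has one for $P$.*

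*Proof.* The claim about $\mathcal Q$ is Lemma 15. For the last claim, a ground atom $p(\vec u)$ has finitely many children, each of them empty or of the form $\neg x_C(\vec u),p^\circ(\vec u)$. Select $\neg x_C(\vec u)$. It does not flounder, as it is ground and $x_C$ is defined by facts. If it is deleted, continue with the renamed tree for $P_0$.

It remains to prove correctness. Each 3-valued model $M_0$ of $comp(P_0)$ yields a model $M$ of $comp(P)$ over the same algebra. Interpret $p^\circ$ as $M_0$ interprets $p$, and keep the auxiliary predicates of $P_0$. Then interpret the predicates $x_C$, and next those of $\Pi$, by their completed definitions, which are not recursive. By (F1), for a ground $\Pi$-atom $G$,
$$M(G)=\begin{cases}\text{true}&\text{if }G\in{\downarrow}\mathcal S,\\ M_0(G)&\text{if }G\in U,\\ \text{false}&\text{otherwise.}\end{cases}\tag{1}$$
Note that $Snf\subseteq{\downarrow}\mathcal S\cup U$.

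Suppose $comp(P)\models_3Q$. Let $L$ be a literal of a ground instance of $Q$, with atom $G$. We show that $L$ is allowed. This is clear if $G$ is auxiliary. If $G\in U$, then $comp(P_0)\models_3L$ by (1), and $P_0$ is correct. Otherwise (1) gives either $L=G\in{\downarrow}\mathcal S$, so $G\in St$, or $L=\neg G$ with $G\notin{\downarrow}\mathcal S\cup U$, so $G\notin Snf$.

Suppose $comp(P)\models_3\neg Q$, and that some ground instance $R$ of $Q$ is required. Then $R$ has only $\Pi$-atoms. Its positive atoms are in ${\downarrow}\mathcal S\cup U$, and its negated atoms are outside ${\downarrow}\mathcal S$. By (1), its literals with atoms outside $U$ are true in each $M$. So the conjunction $R_0$ of the other literals is false in each $M_0$. Thus $comp(P_0)\models_3\neg R_0$ while $R_0$ is required, contradicting the correctness of $P_0$. ∎

Theorem 13, and Theorem 16 with $P_0=P_u$, give the characterization.

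**Corollary 17.** *Let $\mathcal Q$ be a finite set of well-sorted queries, and let $\mathcal A_Q\subseteq{\downarrow}Q$ for $Q\in\mathcal Q$. For liberal SLDNF-resolution the following are equivalent.*

1. *Some finite well-sorted program, correct under KS, has for each $Q\in\mathcal Q$ a non-diverging main tree whose answers have the same instances as $\mathcal A_Q$.*
2. *For some finite table for $\mathcal Q$, the accepted instances of each $Q\in\mathcal Q$ form the set ${\downarrow}\mathcal A_Q$.*

In particular, correctness and non-divergence on $\mathcal Q$ can be achieved together iff a finite table exists. To cover all finite programs, quantify both conditions over signatures with one sort.

Condition 2 becomes explicit for a single query $Q$ without negation and a finite set $\mathcal A$ of its well-sorted instances. Let $\mathcal S_0$ be the set of atoms occurring in $\mathcal A$. The condition holds iff the members of $\mathcal A$ are allowed and, for some finite $k$, each instance of $Q$ with all atoms in $Snf^k\cup{\downarrow}\mathcal S_0$ is in ${\downarrow}\mathcal A$. This is necessary because a suitable table has $\mathcal S_0\subseteq{\downarrow}\mathcal S$. It is sufficient because $(\mathcal S_0,\emptyset)$ is then a suitable table.

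We can now show that the condition of Theorem 11 is exact for single literals.

**Proposition 18.** *Let $L$ be a well-sorted literal over $\Pi$. Consider the non-diverging main SLDNF-trees for $L$ of all well-sorted programs correct under KS, and assume there is at least one. All of them have a most general answer iff $L$ is generically required.*

*Proof.* The "if" part is Theorem 11. Conversely, suppose all the trees have a most general answer, so that $L$ is allowed, but $L$ is not generically required. By Theorem 16, a finite table for $\{L\}$ that does not accept $L$ gives a contradiction.

If $L=\neg B$, then all ground instances of $B$ are in $St$. So $(\{B\},\emptyset)$ is such a table, with (T2) holding vacuously.

If $L$ is an atom of depth $d$, let ${\downarrow}L\setminus{\downarrow}\mathcal X$ be its $\approx_{d+1}$-class. By Lemma 6, the ground members of this class are generic instances of $L$. So the class is disjoint from $Snf$, and hence from $Snf^{d+1}$. Therefore $(\mathcal X,\emptyset)$ satisfies (T2) for $k=d+1$. It satisfies (T1) since $L$ is allowed, and it does not accept $L$. ∎

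**Example 19.** Take one sort with $0$ and $s$. Let $Snf=\{lt(s^i(0),s^j(0))\mid i<j\}$, and let $lt(t,u)\in St$ iff $t\ne u$. Let $P_0$ be
$$lt(0,s(Y)).\qquad lt(s(X),s(Y))\leftarrow lt(X,Y).$$
$St$ is a model of $P_0$, and each atom of $Snf$ heads a ground clause instance with its body in $Snf$. So $P_0$ is correct (Drabent 2025, Theorem 8). It diverges on $lt(X,X)$.

The set $Snf^0={\downarrow}lt(X,Y)\setminus{\downarrow}lt(X,X)$ contains no instance of this query, so $(\emptyset,\emptyset)$ is a $0$-table for it. The guarded program adds to the renamed $P_0$ the clauses
$$lt(X,Y)\leftarrow\neg x(X,Y),\ lt^\circ(X,Y).\qquad x(X,X).$$
It is correct, it finitely fails on $lt(X,X)$, and it still terminates on ground atoms.

## 6 The well-founded semantics

From now on programs may be infinite. The lemmas of Section 4.1 are used with $E$ in the role of $D_n$.

**Theorem 20** (Semi-completeness and tables, WFS). *Let $P$ be well-sorted and correct under WFS.*

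*(a) Let $T$ be any main SLS-tree for any query $Q$, and let $R\in{\downarrow}Q$ be generically required. Then $T$ has a finite branch above $R$ that is successful or floundered.*

*(b) Let $\mathcal Q$ be any set of well-sorted queries, and let $T_Q$ be a non-diverging main SLS-tree for each $Q\in\mathcal Q$. Then some $\infty$-table for $\mathcal Q$ is realized by all the trees $T_Q$.*

*Proof.* (a) Let $Z$ be the set of atoms true in $WF(P)$. By soundness it satisfies the assumption of Lemma 8. Correctness gives $neg(R)\cap Z=\emptyset$ and, by Lemma 9(a), $Snf\subseteq E$. So $pos(R)\subseteq E$ by Lemma 10(a), and Lemma 8(b) applies.

(b) Define $\mathcal S$, $\mathcal F$ and $Z={\downarrow}\mathcal S$ as in the proof of Theorem 13. By soundness, the atoms of $\mathcal S$ are true and those of $\mathcal F$ are false in $WF(P)$. So correctness gives (T1). Lemmas 9(a), 9(b) and 10(b) give $Snf^\infty\cup{\downarrow}\mathcal S\subseteq E$.

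By Lemma 8(b), each instance of $Q$ satisfying the premise of (T2) is an instance of an answer of $T_Q$. As before, instances of answers are accepted, and accepted instances satisfy that premise. ∎

Part (a) and Lemma 5(a) yield Theorem 3(i) for WFS.

## 7 Construction of programs, the well-founded semantics

We keep the assumptions made at the beginning of Section 5.

**Theorem 21** (Construction, WFS). *For each table for $\mathcal Q$ there is a well-sorted program, correct under WFS, for which each $Q\in\mathcal Q$ has a non-diverging main SLS-tree realizing the table. The program is finite if the table is finite.*

*Proof.* Let $P$ be the guarded program for $P_0=P_u$. Lemma 15 provides the trees.

By (F2), each ground $p^\circ$-atom has in $WF(P)$ the same value as its negation, so it is undefined. By (F2) again, a ground $\Pi$-atom is true if it is in ${\downarrow}\mathcal S$, undefined if it is in $U$, and false otherwise. The ground atoms of ${\downarrow}\mathcal S$ are in $St$, and $Snf\subseteq{\downarrow}\mathcal S\cup U$. Auxiliary atoms are unconstrained. So $P$ is correct. ∎

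Hence Corollary 17 holds for WFS and SLS-trees, with arbitrary sets of well-sorted queries, $\infty$-tables and possibly infinite programs. Proposition 18 holds for WFS by the same proof. It does so also when only finite programs are considered, since its tables are finite.

Infinite programs cannot be avoided in Theorem 21. Let $\mathcal Q=\{p(s^i(0))\mid i\ge0\}$, $Snf=\emptyset$ and $St=\mathcal{HB}$. Each $\mathcal S\subseteq\mathcal Q$ gives a table $(\mathcal S,\emptyset)$, and there are uncountably many of these.

## 8 Conclusions

Correctness and non-divergence imply considerably more than semi-completeness. One witness for each literal is enough to force an answer, and sorts can take the place of spare symbols. Under Kunen semantics, answers are also forced by atoms that merely approach the required ones. Tables describe all these effects exactly. They also tell, before any program is written, whether a correct program can avoid diverging on given queries.

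The characterization has limits. Under Kunen semantics it treats finitely many queries at a time, although the construction also preserves non-divergence on ground atoms. Under the well-founded semantics it admits infinite programs. The converse theorems choose the selection rule and use liberal negation, so further consequences may hold if one insists on the Prolog selection rule or on ground negation. We do not claim that the existence of a table is decidable.

## Supplementary material

**Proof of Lemma 5.** Traverse an atom $A$ from the top, starting with the argument sorts of its predicate. A subterm reached with sort $\tau$ is a *boundary term* if it is a variable or is foreign to $\tau$, and there we stop. Otherwise we pass to its arguments, with the sorts given by the declaration.

We claim that a ground instance $A\rho$ is generic if

1. $t\rho$ is foreign to $\tau$ for each boundary term $t$ reached with sort $\tau$, and
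2. $\rho$ maps distinct boundary terms of the same sort to distinct terms.

First, for subterms $t,t'$ reached with the same sort $\tau$, the equality $t\rho=t'\rho$ implies $t=t'$. If $t\rho$ is foreign to $\tau$, both are boundary terms and condition 2 applies. Otherwise neither is a boundary term, by condition 1. Then they have the same main symbol, and induction applies to their arguments.

Now let $A\rho$ be an instance of a pattern $H$. By condition 1 and induction from the top, at each non-variable position of $H$ the traversal of $A$ meets a non-boundary term with the same main symbol. So each variable position of $H$ is reached in $A$, with the sort of that variable. At two positions of the same variable, $A\rho$ has equal subterms, and therefore so has $A$. Thus $A\in{\downarrow}H$. Conversely, a pattern more general than $A$ is more general than $A\rho$. This proves the claim.

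Part (b) follows, since the boundary terms of a pattern are its variables.

For (a) we argue as Drabent (2016b, Lemmas 8 and 9). Given two distinct terms and a variable $X$, at most one ground $u$ makes them equal under $\{X/u\}$. Indeed, at their first disagreement one must have $X$ and the other some $t\ne X$, and $u=t\{X/u\}$ forces $u=t$. So we can replace the variables of $A$ one by one by ground terms foreign to all sorts, each time avoiding the finitely many choices that identify two distinct boundary terms. The resulting $\rho$ satisfies conditions 1 and 2. ∎

**Proof of Lemma 6.** Let $k$ be finite. Up to renaming, each predicate $p$ has finitely many patterns of depth at most $k$, among them $p(\vec X)$. So it has finitely many classes. The class of $A$ is the intersection of the sets ${\downarrow}H'$, for those patterns $H'$, that contain $A$, minus the union of the others. The intersection is ${\downarrow}H$ for a pattern $H$, and it is ${\downarrow}A$ if $A$ is one of these patterns. Intersecting the other sets with ${\downarrow}H$, and dropping the empty results, gives $\mathcal X$.

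Let $A$ have depth $d$, and let $B\approx_{d+1}A$. Each generalization of $A$ has depth at most $d$. Suppose $B$ is an instance of a pattern of depth greater than $d$. Replacing its deep subterms by new variables gives a pattern of depth exactly $d+1$ that generalizes $B$, and hence $A$. This is impossible, so $B\approx_\infty A$. The case $k=\infty$ thus reduces to the finite one. ∎

**Proof of Lemma 8.** (a) We construct a path. For its last node $N$, reached after $i$ steps, we keep a substitution $\delta$ such that
$$Q_N\delta=R,\qquad pos(N\delta)\subseteq D_{n-i},\qquad neg(N\delta)\cap Z=\emptyset .$$
Such a $\delta$ exists for the root. Let $N$ be nonempty and $i<n$.

Suppose $\neg B$ is selected. As $B\delta\notin Z$, also $B\notin Z$, so $N$ is not a failed leaf. Either $N$ is floundered, or we pass to its child with the same $\delta$.

Suppose an atom $A$ is selected. As $A\delta\in\Psi(D_{n-i-1})$, some clause has an instance $A\delta\leftarrow\vec K$ with $pos(\vec K)\subseteq D_{n-i-1}$ and $neg(\vec K)\cap Z=\emptyset$. Let $H\leftarrow\vec L$ be the variant of this clause used at $N$; it shares no variables with $N$ or $Q_N$. Take $\delta'$ that agrees with $\delta$ on $N$ and $Q_N$, and maps this variant to that instance. Then $\delta'$ unifies $A$ and $H$. So $N$ has a child with an mgu $\mu$, and $\delta'=\mu\delta''$ for some $\delta''$. This child and $\delta''$ satisfy the invariant.

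(b) Proceed in the same way, with $E$ in place of $D_{n-i}$. Give each negative literal rank 0, and each atom of $pos(N\delta)$ the least $m$ such that it is in $\Psi^m(\emptyset)$. For a selected atom of rank $m$, choose a clause instance with its positive body atoms in $\Psi^{m-1}(\emptyset)$. Each step replaces one literal of $N\delta$ by finitely many literals of smaller rank. The multiset of ranks decreases, so the path ends. It can end only in an empty or floundered leaf. ∎

**Unfoldings.** For the next two proofs we represent $D_n$ and $E$ by clauses with negative bodies, in the manner of Dung and Kanchanasut (1989). Consider pairs $(H,N)$ of an atom and a finite set of atoms. For a set $\mathcal R$ of pairs, let
$$[\mathcal R]=\{\,H\sigma\mid(H,N)\in\mathcal R,\ \ N\sigma\cap Z=\emptyset\,\}.$$

Take a clause $H\leftarrow\vec L$ of $P$ with positive body atoms $A_1,\dots,A_m$, and pairs $(H_i,N_i)$ from $\mathcal R$, all renamed apart. Let $N=neg(\vec L)\cup N_1\cup\dots\cup N_m$. If the equations $A_i=H_i$ have an mgu $\mu$, form the pair $(H\mu,N\mu)$. Let $\mathrm{Unf}(\mathcal R)$ contain one such pair for each choice of the clause and of the members of $\mathcal R$. Then
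$$\Psi([\mathcal R])=[\mathrm{Unf}(\mathcal R)].$$
Indeed, both sides consist of the atoms $H\sigma$ where, for some such choice, $\sigma$ unifies the equations and $N\sigma\cap Z=\emptyset$.

Let $\mathcal R_0$ contain one pair $(p(\vec X),\emptyset)$, with distinct variables $\vec X$, for each predicate $p$. Let $\mathcal R_n=\mathrm{Unf}^n(\mathcal R_0)$. Then
$$D_n=[\mathcal R_n],\qquad E=\bigcup_n[\mathrm{Unf}^n(\emptyset)].$$
If $P$ is well-sorted, so are all these pairs. If $P$ is finite, so is $\mathcal R_n$ for $n\ge1$.

**Proof of Lemma 9.** (a) Consider a ground clause instance with its head outside $E$. As $\Psi(E)=E$, it has a positive body atom outside $E$, or a literal $\neg B$ with $B\in Z$. Such a literal is false in $WF(P)$. So (F3) applies to $\mathcal{HB}\setminus E$.

(b) Let $N_0,\dots,N_l$ be a successful branch with mgu's $\theta_1,\dots,\theta_l$, taking the identity for negative steps. Let $\gamma$ be any substitution, and let $\delta_i=\theta_{i+1}\cdots\theta_l\gamma$. We show by downward induction that $pos(N_i\delta_i)\subseteq E$ and $neg(N_i\delta_i)\cap Z=\emptyset$.

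This is trivial for the empty node $N_l$. For $i<l$, only the selected literal needs attention. If it is $\neg B$, then $B$ fails, so $B\delta_i$ is false in $WF(P)$ and is not in $Z$. If it is an atom $A$, then $A\delta_i$ heads a clause instance whose body is part of $N_{i+1}\delta_{i+1}$. So $A\delta_i\in\Psi(E)=E$. The case $i=0$ gives $pos(R\gamma)\subseteq E$.

(c) Let $M$ be a 3-valued model of $comp(P)$. We claim that if $p(\vec a)$ is not false in $M$, for elements $\vec a$ of $M$, then there are $(p(\vec t\,),N)\in\mathcal R_n$ and a valuation $v$ under which $\vec t$ has the value $\vec a$ and no atom of $N$ is true.

This is clear for $n=0$. Assume it for $n$. By the completed definition of $p$, there are a clause $H\leftarrow\vec L$ for $p$ and a valuation under which the arguments of $H$ have the value $\vec a$ and no literal of $\vec L$ is false. So no atom of $neg(\vec L)$ is true. Apply the claim to the positive body atoms $A_i$, obtaining pairs $(H_i,N_i)$. Rename them apart and combine the valuations into one, $v$. The arguments of $A_i$ and $H_i$ have equal values under $v$. By (F1), these equations have an mgu that changes no values under $v$. Up to renaming, the resulting pair is in $\mathcal R_{n+1}$, and it is as claimed.

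Now let $G\in Snf$. By correctness $comp(P)\not\models_3\neg G$, so $G$ is not false in some model $M$. Take $(H,N)\in\mathcal R_n$ and $v$ from the claim. By (F1) there is a $\mu$ with $H\mu=G$ such that no atom of $N\mu$ is true under $v$. The atoms of $Z$ are true in $M$ under every valuation. So $N\mu\cap Z=\emptyset$, and $G\in[\mathcal R_n]=D_n$. ∎

**Proof of Lemma 10.** The set $I$ is a union of sets $J=[\{(H,N)\}]$ for well-sorted pairs $(H,N)$. Fix one of them, and let $\vec Y$ be the variables of $N$ that do not occur in $H$.

(a) Let $G=A\rho$ be a generic instance of $A$, with $G=H\sigma$ and $N\sigma\cap Z=\emptyset$. Rename the pair apart from $A$. As $H$ is a pattern, $A=H\eta$ for some $\eta$ acting only on the variables of $H$. Let $\rho'$ act as $\rho$ on the variables of $A$, and as $\sigma$ on $\vec Y$. Then $N\eta\rho'=N\sigma$. As $Z$ is closed under instantiation, $N\eta\cap Z=\emptyset$. So $A\in J$.

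(b) For each $B\in N$ and each $S\in\mathcal S$, renamed apart, choose an mgu $\mu$ of $B$ and $S$ if there is one. Call $\mu$ *critical* if $\vec Y\mu$ consists of distinct variables not occurring in $H\mu$. We show that
$$J={\downarrow}H\setminus\bigcup_{\mu\text{ critical}}{\downarrow}H\mu .\tag{2}$$

Suppose $H\sigma=H\mu\delta$ for a critical $\mu$. We may change $\delta$ on $\vec Y\mu$ so that also $\vec Y\sigma=\vec Y\mu\delta$. Then $B\sigma=B\mu\delta=S\mu\delta\in Z$. This holds for each such $\sigma$, so no atom of ${\downarrow}H\mu$ is in $J$.

Conversely, let $A\in{\downarrow}H\setminus J$. Choose $\sigma$ with $H\sigma=A$ that maps $\vec Y$ to distinct variables not occurring in $A$. Then $B\sigma\in{\downarrow}S$ for some $B\in N$ and $S\in\mathcal S$. So $B$ and $S$ have an mgu $\mu$, and $\sigma$ agrees with some $\mu\delta$ on the variables of $H$ and $N$. Now $\vec Y\mu\delta$ consists of distinct variables not occurring in $H\mu\delta$. Hence $\mu$ is critical, and $A\in{\downarrow}H\mu$. This proves (2).

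The atoms $H$ and $H\mu$ in (2) are patterns, so $J$ is a union of $\approx_\infty$-classes. If $P$ and $\mathcal S$ are finite and $n\ge1$, then only finitely many patterns occur in (2) over all pairs of $\mathcal R_n$. Take for $k$ their maximal depth. For $n=0$ any $k$ will do. ∎

**Proof of Lemma 15.** Select a positive $\Pi$-literal if there is one. Otherwise select a negative literal whose atom is an instance of a fact from (A) or (B), if there is one. Otherwise select the leftmost literal. In the second case the atom succeeds with a most general answer, so the node is a failed leaf.

Each $B\in{\downarrow}\mathcal F$ fails. By (T1), it unifies with no fact from (A). Suppose it unifies with the head of the guard for $C={\downarrow}H\setminus{\downarrow}\mathcal X$, with mgu $\mu$. Then $B\mu\in{\downarrow}H$, and $B\mu\notin C$ because $U\cap{\downarrow}\mathcal F=\emptyset$. So $B\mu\in{\downarrow}\mathcal X$, and the child is a failed leaf due to its $x_C$-literal. For a finite table this tree is finite.

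In the tree for $Q\in\mathcal Q$, each positive literal of $Q$ is first resolved once, with a fact from (A) or with a guard, unless the branch fails earlier. Consider a node $N$ at the end of this phase, and let $R=Q_N$. The node consists of the negative literals of $R$, and of the literals $\neg x_C(\vec u),p^\circ(\vec u)$ for each positive literal $p(\vec u)$ of $R$ that was resolved with the guard for some $C$.

If some negated atom of $N$ is an instance of a fact from (A) or (B), then $N$ is a failed leaf. Suppose this is not so. Then $neg(R)\cap{\downarrow}\mathcal S=\emptyset$. Each atom of $R$ resolved with the guard for $C$ lies in $C\subseteq U$, and the other positive atoms lie in ${\downarrow}\mathcal S$. By (T2), $R$ is accepted. As $U\cap{\downarrow}\mathcal S=\emptyset$, no guard was in fact used. So $N$ consists of literals $\neg B$ with $B\in{\downarrow}\mathcal F$. They are deleted one by one, and $R$ is an answer.

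Thus the tree does not flounder and has finite height, so it is finite when the table is. Its answers, and hence their instances, are accepted.

Finally, let $R'\in{\downarrow}Q$ be accepted. Resolve each positive literal of $Q$ with a fact from (A) that generalizes the corresponding atom of $R'$. As in the proof of Lemma 8, this gives a path above $R'$ to a node $N$ at the end of the first phase. No guard was used on it. No negated atom of $N$ is in ${\downarrow}\mathcal S$, since its instance in $R'$ would be in ${\downarrow}\mathcal S\cap{\downarrow}\mathcal F$. So $Q_N$ is an answer, and $R'$ is an instance of it. ∎
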